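\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\At}{\widetilde A}
\newcommand{\Vt}{\widetilde V}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\at}{\widetilde a}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\svrg}{svrg}
\DeclareMathOperator{\evrg}{evrg}

\title{A short proof of the error bounds for singular vectors and
eigenvectors from mixed-precision Jacobi algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
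Zhou, Tisseur, and Webb bounded the errors in the singular vectors and
eigenvectors computed by mixed-precision Jacobi algorithms in terms of a
relative gap and the scaled condition number of the preconditioned
matrix. We derive both bounds from one elementary lemma, proved by
subtracting from a matrix equation its inverse transpose. No eigenvector
perturbation theorem is needed, and the original hypotheses on the sizes
of the gaps and of the scaled condition number disappear. For a simple
singular value of a full-rank matrix, we assume only that the higher
precision compensates for the condition number; the constant is
polynomial in the dimensions and the number of rotations. For a simple
eigenvalue of a positive definite matrix, we also assume, as the original
analysis does, that the condition number is at most the reciprocal of the
unit roundoff and that the Jacobi step obeys an entrywise backward error
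bound.
\end{abstract}

\section{Introduction}

The accuracy of the one-sided and two-sided Jacobi algorithms is governed
by the condition number of the input after diagonal
scaling~\cite{deve92}. The mixed-precision algorithms
of~\cite{htwz25,ztw26a} reduce this number by applying a nearly
orthogonal preconditioner in high precision before the iteration starts;
see~\cite{cms26,gms25} for other uses of mixed precision in Jacobi
methods. Zhou, Tisseur, and Webb~\cite{ztw26b} showed that the computed
vectors benefit along with the computed values. Our purpose is to give a
short proof of their two theorems.

Throughout, $\norm{\cdot}$ is the $2$-norm, $\kappa_2$ is the associated
condition number, and $u$ is the working unit roundoff. Singular values
$\sigma_j$ and eigenvalues $\lambda_j$, exact or computed, are in
decreasing order. We write $v_k(A)$ for the $k$th right singular vector or
eigenvector of $A$ and $\wh v_k$ for its computed counterpart. The
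relative gaps are
\[
 \svrg(A,k)=\min\Big\{2,\ \min_{j\ne k}
      \frac{|\sigma_k-\sigma_j|}{\sigma_k}\Big\},
 \qquad
 \evrg(A,k)=\min_{j\ne k}
      \frac{|\lambda_k-\lambda_j|}{\sqrt{\lambda_k\lambda_j}}.
\]
The scaled condition numbers are $\kappa_2^D(A)=\kappa_2(AD)$ with
$D=\diag(\norm{Ae_j}^{-1})$ and, for positive definite $A$,
$\kappa_2^S(A)=\kappa_2(DAD)$ with $D=\diag(a_{jj}^{-1/2})$. With $\At$
the preconditioned matrix and $p$ an unspecified polynomial, the theorems
of~\cite{ztw26b} bound $\sin\angle(v_k(A),\wh v_k)$ by
\[
 pu\Big(1+\frac{\kappa_2^D(\At)}{\svrg(A,k)}\Big)
 \qquad\text{and}\qquad
 pu\Big(1+\frac{\kappa_2^S(\At)}{\evrg(A,k)}\Big)
\]
for singular vectors and eigenvectors, respectively.

The proofs in~\cite{ztw26b} pass through the polar factor of the
preconditioner and split the angle into four parts for singular vectors
and five for eigenvectors. They use the multiplicative backward error
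theorem of Dopico and Moro~\cite{domo04}, two perturbation theorems of
Eisenstat and Ipsen~\cite{eiip95}, a first-order expansion of Demmel and
Veseli\'c~\cite{deve92}, two lemmas comparing relative gaps, and
estimates from~\cite{htwz25,ztw26a}.

We use none of these. The computed vectors are close to the columns of a
nearly orthogonal matrix $Y$ for which $\norm{BYw}\approx\norm{Sw}$ for
all $w$, where $S$ is diagonal and $B$ is either $A$ or the square root
of a shift of $A$. Lemma~\ref{lem:main} turns this property into an angle
bound. It does not require $Y$ to be exactly orthogonal and it involves
only the gap of $B$, so there are no intermediate eigenvectors or gaps to
track.

The lemma belongs to classical relative perturbation theory. Its closest
predecessors are~\cite{eiip95,mave98} and especially the work of
Li~\cite{li98}: our identity~\eqref{eq:identity} is a one-column
version of his structured Sylvester equations, and the quantity
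$\norm{M-M^{-T}}$ is also his. Moving the eigenvalue error into the
residual, so that only the unperturbed gap appears, is the device used
in~\cite{yws15} for absolute gaps. The rounding error estimates
follow~\cite{deve92,domo04,math95} for the Jacobi step
and~\cite{htwz25,ztw26a} for the preconditioning, and we derive what we
need of them. Our contribution is the formulation that lets one short
argument cover both algorithms.

Each of our assumptions is made in~\cite{ztw26b}. Both theorems need the
higher precision to compensate for $\kappa_2(A)$. The eigenvector theorem
also needs $u\kappa_2(A)\le1$ and the entrywise backward error bound for
two-sided Jacobi that~\cite{ztw26b} takes from the literature. We state
that bound as a hypothesis and do not prove it.

Section~\ref{sec:sv} proves the lemma and the singular vector bound.
Section~\ref{sec:ev} treats eigenvectors, and section~\ref{sec:conc}
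concludes. Left singular vectors are covered in the appendix.

\section{Accuracy of the singular vectors}\label{sec:sv}

We analyze the following algorithm from~\cite{ztw26b}, in which $u_h<u$ is
the unit roundoff of the higher precision.

\begin{algorithm}\label{alg:sv}
Given $A\in\R^{m\times n}$ of rank $n$ and $\Vt\in\R^{n\times n}$ with
$\norm{\Vt^T\Vt-I}\le p_1u<1/2$:
\begin{enumerate}
\item Form $\At=A\Vt$ at precision $u_h$ and round it to precision $u$,
 obtaining $C$.
\item Apply one-sided Jacobi to $C^T$ at precision $u$, obtaining
 $C\approx\wh U\wh\Sigma\wh V_J^T$.
\item Return $\wh U$, $\wh\Sigma$, and $\wh V=\fl(\Vt\wh V_J)$.
\end{enumerate}
\end{algorithm}

Step~2 applies plane rotations to $C$ from the left, optionally after a
Householder QR factorization. It stops when the computed cosine between
any two nonzero rows is at most a tolerance of order $u$. The computed
norms of these rows form $\wh\Sigma$, and the rows divided by those norms
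form $\wh V_J^T$. We consider runs that terminate, and let $N$ be the
number of rotations.

\subsection{The one-sided algorithm and assumptions}

We use the standard model of floating-point arithmetic, without underflow
or overflow. We write $O(t)$ for a quantity of norm at most $pt$, where $p$
is a polynomial in $m$, $n$, $p_1$, and $N$ that does not depend on $A$ or
$u$. With the usual convention that the number of sweeps is bounded, $N$
can be dropped from this list. No higher-order terms are neglected. Two
textbook facts are needed~\cite[Chaps.~3 and~19]{high02}.
\begin{itemize}
\item[(R1)] A product with inner dimension $n$ satisfies
 $|\fl(LM)-LM|\le\gamma|L||M|$, where $\gamma=nu/(1-nu)$. At precision
 $u_h$ the constant is $\gamma_h=nu_h/(1-nu_h)$, where $nu_h<1$. Vector
 norms are computed with relative error $O(u)$.
\item[(R2)] If a sequence of computed rotations and Householder
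 reflections is applied to $M$ from the left, the result is
 $G^T(M+\Delta)$. Here $G$ is exactly orthogonal and depends only on the
 sequence, and $\Delta e_j=O(u)\norm{Me_j}$ for every $j$.
\end{itemize}

\begin{theorem}\label{thm:sv}
Suppose that $\gamma_h\kappa_2(A)\le u$ and that $\sigma_k(A)$ is simple.
Then the $k$th column $\wh v_k$ of the matrix $\wh V$ returned by
Algorithm~\ref{alg:sv} satisfies
\begin{equation}\label{eq:sv}
 \sin\angle\big(v_k(A),\wh v_k\big)\le
 pu\Big(1+\frac{\kappa_2^D(\At)}{\svrg(A,k)}\Big),
\end{equation}
where $p$ is a polynomial in $m$, $n$, $p_1$, and $N$.
\end{theorem}

The hypothesis $\gamma_h\kappa_2(A)\le u$ follows from assumption (A2)
of~\cite{ztw26b}, so Theorem~\ref{thm:sv} contains their singular vector
theorem.

\subsection{Bounding the angle for a nearly diagonalizing basis}

The next lemma is all the perturbation theory that we need.

\begin{lemma}\label{lem:main}
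Let $B\in\R^{m\times n}$ have rank $n$, let $Y\in\R^{n\times n}$, and let
$S=\diag(s_j)$ with $s_1\ge\dots\ge s_n\ge0$. Suppose that
$\alpha\le1/4$, $\eta\le1/2$, and
\begin{equation}\label{eq:hyp}
 \norm{Y^TY-I}\le\alpha,\qquad
 \big|\,\norm{Sw}-\norm{BYw}\,\big|\le\eta\norm{BYw}
 \quad\text{for all }w\in\R^n.
\end{equation}
If $g=\evrg(B^TB,k)>0$ and $\norm{\wh v-Ye_k}\le\alpha$, then
\[
 \sin\angle\big(v_k(B),\wh v\big)\le6\alpha+\frac{20\alpha+24\eta}{g}.
\]
\end{lemma}

\begin{proof}
Let $B=U\Sigma V^T$ be a thin SVD. Since $\norm{Bx}=\norm{\Sigma V^Tx}$,
we may replace $B$, $Y$, $\wh v$ by $\Sigma$, $V^TY$, $V^T\wh v$. We also
scale $\Sigma$ and $S$ so that $\sigma_k=1$. Then $v_k(B)=e_k$ and
$g=\min_{j\ne k}|\sigma_j-\sigma_j^{-1}|$.

Put $a=1+\alpha$ and $b=1+2\eta\le2$. By~\eqref{eq:hyp}, $Y$ has singular
values in $[1/a,a]$, $S$ is nonsingular, and $X=\Sigma YS^{-1}$ has
singular values in $[1/(1+\eta),1/(1-\eta)]\subseteq[1/b,b]$. The minimax
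inequality $\sigma_k(LMR)\le\norm L\sigma_k(M)\norm R$, applied to
$S=X^{-1}\Sigma Y$ and $\Sigma=XSY^{-1}$, gives $1/(ab)\le s_k\le ab$.
Hence $W=s_kX$ has singular values in $[1/(ab^2),ab^2]$, and
$ab^2-1=\alpha b^2+(b+1)(b-1)\le4\alpha+6\eta$. If a square matrix $M$ has
singular values in $[1/c,c]$, its SVD shows that
$\norm{M-M^{-T}}\le c-1/c\le2(c-1)$. Therefore
\[
 \norm{Y-Y^{-T}}\le2\alpha,\qquad \norm{W-W^{-T}}\le8\alpha+12\eta.
\]

Let $y=Ye_k$. The $k$th columns of $\Sigma Y=XS$ and of its inverse
transpose are $\Sigma y=We_k$ and $\Sigma^{-1}Y^{-T}e_k=W^{-T}e_k$.
Subtracting gives
\begin{equation}\label{eq:identity}
 (\Sigma-\Sigma^{-1})\,y=(W-W^{-T})e_k-\Sigma^{-1}(Y-Y^{-T})e_k.
\end{equation}
For $j\ne k$, divide row $j$ by $\sigma_j-\sigma_j^{-1}$ and use
$|\sigma_j-\sigma_j^{-1}|\ge g$ and
$\sigma_j^{-1}\le1+|\sigma_j-\sigma_j^{-1}|$. With $P=I-e_ke_k^T$, this
yields
\[
 \norm{Py}\le\frac{8\alpha+12\eta}{g}+2\alpha\Big(1+\frac1g\Big).
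\]
Finally, $\sin\angle(e_k,\wh v)=\norm{P\wh v}/\norm{\wh v}$, where
$\norm{P\wh v}\le\norm{Py}+\alpha$ and
$\norm{\wh v}\ge1/a-\alpha\ge1/2$.
\end{proof}

\subsection{Bounding the error in the singular vectors}\label{sec:svproof}

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
Write $\kappa=\kappa_2^D(\At)\ge1$ and $\at_j=\At e_j$. Since
$\svrg(A,k)\le2$, the right-hand side of~\eqref{eq:sv} is at least
$pu\kappa/2$. We may therefore assume that the finitely many $O(u)$ and
$O(u\kappa)$ terms below have norm at most $1/4$. Otherwise, for a
suitable $p$, that right-hand side is at least $1$ and there is nothing to
prove.

\emph{Step 1.} By (R1), the high-precision product has an error in column
$j$ of norm at most
\[
 \sqrt n\,\gamma_h\norm A\norm{\Vt e_j}
 \le\sqrt n\,\gamma_h\kappa_2(A)\norm{\at_j}\le\sqrt n\,u\norm{\at_j}.
\]
After rounding to precision $u$ we thus have
$Ce_j=\at_j+O(u)\norm{\at_j}$.

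\emph{Step 2.} The nonzero rows of the final iterate are nearly orthogonal
vectors in $\R^n$, so there are at most $n$ of them. After sorting, the
iterate is $\left[\begin{smallmatrix}T\\0\end{smallmatrix}\right]$ with
$T\in\R^{n\times n}$. By (R2) and step~1,
\[
 \At+E=UT,\qquad U^TU=I_n,\qquad Ee_j=O(u)\norm{\at_j}.
\]
Let $D=\diag(\norm{\at_j}^{-1})$. Then $ED=O(u)$, and
$\sigma_n(\At D)\ge1/\kappa$ because $\At D$ has unit columns. Hence, for
all $x$,
\begin{equation}\label{eq:rel}
 \norm{Ex}\le\norm{ED}\norm{D^{-1}x}\le\eta\norm{\At x},
 \qquad \eta:=\kappa\norm{ED}=O(u\kappa).
\end{equation}
In particular, $T$ is nonsingular. Write $T=\wh\Sigma Z^T$. The stopping
test and (R1) give $Z^TZ=I+O(u)$ and $\wh V_J=Z+O(u)$, and so
$Z^{-T}=Z(Z^TZ)^{-1}=\wh V_J+O(u)$.

\emph{Step 3.} Put $Y=\Vt Z^{-T}$. Then $Y^TY=I+O(u)$ and, by (R1),
$\wh V=Y+O(u)$. Taking $x=Z^{-T}w$ in~\eqref{eq:rel} gives
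\begin{equation}\label{eq:res}
 \norm{U\wh\Sigma w-AYw}\le\eta\norm{AYw}\quad\text{for all }w.
\end{equation}
Since $\norm{U\wh\Sigma w}=\norm{\wh\Sigma w}$, Lemma~\ref{lem:main}
applies with $B=A$, $S=\wh\Sigma$, $\alpha=O(u)$, and $\eta=O(u\kappa)$.
It gives~\eqref{eq:sv}, because
\[
 g=\min_{j\ne k}\frac{|\sigma_k-\sigma_j|}{\sigma_k}\cdot
 \frac{\sigma_k+\sigma_j}{\sigma_j}\ge\svrg(A,k).\qedhere
\]
\end{proof}

\section{Accuracy of the eigenvectors}\label{sec:ev}

The same lemma applies to the two-sided algorithm of~\cite{htwz25}.

\subsection{The two-sided algorithm and assumptions}

\begin{algorithm}\label{alg:ev}
Given a symmetric positive definite $A\in\R^{n\times n}$ and
$\Qt\in\R^{n\times n}$ with $\norm{\Qt^T\Qt-I}\le p_1u<1/2$:
\begin{enumerate}
\item Form $\At=\Qt^TA\Qt$ at precision $u_h$ and round one triangle to
 precision $u$, obtaining a symmetric matrix $C$.
\item Apply two-sided Jacobi to $C$ at precision $u$, obtaining
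 $C\approx\wh Q_J\wh\Lambda\wh Q_J^T$.
\item Return $\wh\Lambda$ and $\wh Q=\fl(\Qt\wh Q_J)$.
\end{enumerate}
\end{algorithm}

\begin{assumption}\label{ass:ev}
We have $\gamma_h\kappa_2(A)\le u$ and $u\kappa_2(A)\le1$. Moreover, there
are an orthogonal $Q_J$, a symmetric $\Delta$, and a constant $p_J$ such
that
\begin{equation}\label{eq:jac}
 C+\Delta=Q_J\wh\Lambda Q_J^T,\qquad
 |\Delta_{ij}|\le p_Ju\sqrt{c_{ii}c_{jj}},\qquad
 \norm{\wh Q_J-Q_J}\le p_Ju.
\end{equation}
\end{assumption}

The first two inequalities follow from assumptions (B2) and (B1)
of~\cite{ztw26b}. The bound~\eqref{eq:jac} is the description of step~2
used there, and its constant enters the hypotheses of their eigenvector
theorem. They attribute it to~\cite[Thm.~3.1]{deve92}
and~\cite[Thm.~3.3 and sect.~3.4.3]{drma20}. The first of these results
concerns a single rotation, and we make no claim about how $p_J$ depends
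on the pivot sequence of a complete run. In this section the constants in
$O(\cdot)$ are polynomials in $n$, $p_1$, and $p_J$.

\begin{theorem}\label{thm:ev}
Suppose that Assumption~\ref{ass:ev} holds and that $\lambda_k(A)$ is
simple. Then the $k$th column $\wh v_k$ of the matrix $\wh Q$ returned by
Algorithm~\ref{alg:ev} satisfies
\begin{equation}\label{eq:ev}
 \sin\angle\big(v_k(A),\wh v_k\big)\le
 pu\Big(1+\frac{\kappa_2^S(\At)}{\evrg(A,k)}\Big),
\end{equation}
where $p$ is a polynomial in $n$, $p_1$, and $p_J$.
\end{theorem}

\subsection{Bounding the error in the eigenvectors}

Since $\evrg(A,k)$ can be large, \eqref{eq:ev} need not be trivial when
$u\kappa_2^S(\At)$ fails to be small. A shift of $A$ lets us cover this
case at the same time as the others.

\begin{proof}[Proof of Theorem~\ref{thm:ev}]
Write $\kappa=\kappa_2^S(\At)\ge1$ and $D=\diag(\at_{jj}^{-1/2})$. The
right-hand side of~\eqref{eq:ev} is at least $pu$, so we may assume as
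before that the $O(u)$ terms below have norm at most $1/4$.

\emph{Step 1.} We have $\at_{jj}\ge\lambda_n(A)\norm{\Qt e_j}^2$. By (R1),
applied twice, the error in entry $(i,j)$ of the high-precision product is
at most
\[
 3\sqrt n\,\gamma_h\norm A\norm{\Qt e_i}\norm{\Qt e_j}
 \le3\sqrt n\,u\sqrt{\at_{ii}\at_{jj}}.
\]
As $|\at_{ij}|\le\sqrt{\at_{ii}\at_{jj}}$, after rounding we have
$D(C-\At)D=O(u)$. In particular, $c_{jj}=(1+O(u))\at_{jj}$.

\emph{Step 2.} By step~1 and~\eqref{eq:jac}, the matrix
$E=Q_J\wh\Lambda Q_J^T-\At$ satisfies $\varepsilon:=\norm{DED}=O(u)$. We
have $\lambda_n(D\At D)\ge1/\kappa$, because $D\At D$ has unit diagonal.
Also $\at_{jj}\le\frac32\norm A$ and $\norm x^2\le2\norm{\Qt x}^2$. Hence,
for all $x$,
\[
 |x^TEx|\le\varepsilon\norm{D^{-1}x}^2\le
 \min\big\{\varepsilon\kappa\,x^T\At x,\ \
 3\varepsilon\norm A\norm{\Qt x}^2\big\}.
\]
Set $\tau=12\varepsilon\norm A$ and $B=(A+\tau I)^{1/2}$, so that
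$\norm{B\Qt x}^2=x^T\At x+\tau\norm{\Qt x}^2$. Then
\[
 |x^TEx|\le\min\{\varepsilon\kappa,\tfrac14\}\norm{B\Qt x}^2,\qquad
 \tau\big|\norm x^2-\norm{\Qt x}^2\big|\le2p_1u\norm{B\Qt x}^2.
\]
Put $Y=\Qt Q_J$ and $x=Q_Jw$, so that
$w^T\wh\Lambda w=x^T\At x+x^TEx$. Adding the two inequalities gives
\[
 \big|w^T(\wh\Lambda+\tau I)w-\norm{BYw}^2\big|\le\eta\norm{BYw}^2,
 \qquad\eta:=\min\{\varepsilon\kappa,\tfrac14\}+2p_1u.
\]
Here $\eta=O(u\kappa)$ and $\eta\le1/2$. Thus $\wh\Lambda+\tau I$ is
positive definite, and taking square roots gives the second inequality
in~\eqref{eq:hyp} with $S=(\wh\Lambda+\tau I)^{1/2}$.

\emph{Step 3.} We have $\norm{Y^TY-I}\le p_1u$ and, by~\eqref{eq:jac} and
(R1), $\wh Q=Y+O(u)$. So Lemma~\ref{lem:main} applies with $\alpha=O(u)$,
and $v_k(B)=v_k(A)$. The shift preserves differences of eigenvalues and
multiplies each eigenvalue by at most $1+\tau/\lambda_n(A)$. Therefore
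\[
 \frac1g=\frac1{\evrg(A+\tau I,k)}
 \le\frac{1+12\varepsilon\kappa_2(A)}{\evrg(A,k)}.
\]
The numerator is $O(1)$ because $u\kappa_2(A)\le1$, and~\eqref{eq:ev}
follows.
\end{proof}

\begin{remark}
If $\varepsilon\kappa\le1/4$, the same proof works with $\tau=0$, and the
assumption $u\kappa_2(A)\le1$ is not needed.
\end{remark}

\section{Conclusion}\label{sec:conc}

Both vector error bounds of~\cite{ztw26b} follow from the
identity~\eqref{eq:identity} and a short account of the rounding errors
in each step. The singular vector bound needs only
$\gamma_h\kappa_2(A)\le u$, and the eigenvector bound holds under
Assumption~\ref{ass:ev}. The algorithms are unchanged, and we refer
to~\cite{ztw26b} for numerical experiments.

The proofs also apply to clusters and multiple values. Let $K$ be a set of
indices containing $k$, and use only the rows $j\notin K$
of~\eqref{eq:identity}. With no other change, we obtain~\eqref{eq:sv}
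and~\eqref{eq:ev} for the angle between $\wh v_k$ and
$\operatorname{span}\{v_j(A):j\in K\}$, with the minima in the gaps taken
over $j\notin K$. Simplicity is then replaced by the requirement that
these gaps be positive.

\appendix
\section{Left singular vectors}

It is remarked in~\cite{ztw26b} that~\eqref{eq:sv} also holds for left
singular vectors. We verify this under the hypotheses of
Theorem~\ref{thm:sv}, with $\wh U$ obtained by accumulating the
transformations of step~2. We keep the notation and the smallness
convention of section~\ref{sec:svproof}.

By (R2), $\wh U=U+O(u)$. Put $X=AY\wh\Sigma^{-1}$. By~\eqref{eq:res},
$\norm{Uz-Xz}\le\eta\norm{Xz}$ for all $z$, so $X=U+O(u\kappa)$. Let
$A=U_0\Sigma V_0^T$ be a thin SVD and write $X=U_0X_0$, where
$X_0=\Sigma V_0^TY\wh\Sigma^{-1}$. Then
\[
 X_0^TX_0=I+O(u\kappa),\qquad
 \norm{\Sigma^{-1}X_0w}=\norm{Y\wh\Sigma^{-1}w}
 =(1+O(u))\norm{\wh\Sigma^{-1}w}.
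\]
Apply Lemma~\ref{lem:main} with $\Sigma^{-1}$, $X_0$, $\wh\Sigma^{-1}$ in
place of $B$, $Y$, $S$, and with the indices in reverse order. The gap $g$
is unchanged when all singular values are inverted, so
\[
 \sin\angle(U_0e_k,Xe_k)=\sin\angle(e_k,X_0e_k)=O(u\kappa)(1+1/g).
\]
Replacing $Xe_k$ by $\wh Ue_k=Xe_k+O(u\kappa)$ changes the sine by
$O(u\kappa)$. Since $1+1/g\le3/\svrg(A,k)$, the bound~\eqref{eq:sv} holds
for $\sin\angle(U_0e_k,\wh Ue_k)$.

\end{document}
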